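# Forecast Evaluation of Multivariate Quantiles: Tukey Depth Regions, Cone Quantiles, and M-Quantile Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which halfspace-based multivariate quantile regions admit a strictly consistent scoring function, answering a question of Fissler, Frongillo, Hlavinová and Rudloff. In every dimension $d\ge2$, an $M$-quantile region generated by a loss of polynomial growth is exhaustively elicitable if and only if it is an expectile region, and it is never selectively elicitable. Cone quantiles are elicitable in neither sense. For a Tukey depth region, every consistent score is trivial, even on smooth positive densities. Reporting several regions can restore elicitability, and we determine exactly when: the Tukey regions with levels in a set $L\subseteq(0,1/2)$ are jointly elicitable if and only if $L$ is dense in $(0,\sup L)$. In that case we give an explicit bounded score. None of the impossibility results assumes any regularity of the score as a function of the forecast.

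## 1 Introduction

Many decisions depend on several uncertain quantities at once. A grid operator needs the output of several wind farms, a regulator the losses of several banks, and a hydrologist the levels of several rivers. For a single quantity, quantiles are the standard summary of such uncertainty. They owe much of this status to their *elicitability*: they minimise an expected score, so competing forecasts can be ranked and regression models can be fitted.

The classical multivariate counterpart is the depth region of Tukey (1975). One computes a quantile of every one-dimensional projection and intersects the resulting halfspaces (Kong & Mizera, 2012). Restricting the directions to a cone gives the cone quantiles of Hamel and Kostner (2018). Replacing quantiles by expectiles or other $M$-quantiles gives the regions of Daouia and Paindaveine (2019).

Can forecasts of these sets be scored? Fissler, Frongillo, Hlavinová and Rudloff (2021), henceforth FFHR, distinguish *selective* forecasts, which name one point of the correct set, from *exhaustive* forecasts, which name the whole set. In their Section 6.2 they ask whether the functionals of Hamel–Kostner and Daouia–Paindaveine are elicitable in either sense. Every single halfspace is elicitable. The difficulty is that the intersection forgets the halfspaces which do not touch it, and which ones these are depends on the distribution. The usual test of convex level sets is of no help, because the regions pass it.

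Our first main result, Theorem 4.1, answers the question. Expectile regions are the only exhaustively elicitable $M$-quantile regions, cone quantiles are not exhaustively elicitable, and none of these regions is selectively elicitable. For Tukey regions the failure is complete: a score that distinguishes between two regions rewards a false report under some distribution.

It is then natural to ask for more information, just as Expected Shortfall becomes elicitable together with Value at Risk (Fissler & Ziegel, 2016). Our second main result, Theorem 5.1, classifies all families of Tukey regions. A family is elicitable precisely when, along with each of its members, it determines all regions further out. Neither finitely many contours nor a continuum of inner contours is enough. On the real line, by contrast, every family of central intervals is elicitable.

Section 2 fixes terminology, and Section 3 develops two general tools. Sections 4 and 5 contain the main results, and Section 6 relates them to earlier work. Technical proofs are in the Appendix.

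## 2 Selective and exhaustive elicitability

Let $R$ be a functional on a class $\mathcal M$ of distributions. We take its range as the action domain. An *exhaustive scoring function* assigns to each value $A$ of $R$ a function $S(A,\cdot)$ that is integrable under every $F\in\mathcal M$. Write $\bar S(A,F)=\int S(A,y)\,F(\mathrm dy)$, and use the same notation for signed measures. The score is *consistent* if
$$\bar S(R(F),F)\le \bar S(A,F)\qquad\text{for all $A$ and all }F\in\mathcal M .$$
It is *strictly consistent* if equality forces $A=R(F)$. If such a score exists, $R$ is *exhaustively elicitable*, or simply *elicitable*.

A set-valued $R$ is *selectively elicitable* if $R(F)$ is the set of minimisers of an expected score whose forecasts are points. By FFHR (Proposition 3.3), this implies
$$R(F_0)\cap R(F_1)\ne\emptyset\ \Longrightarrow\ R\big(\tfrac12F_0+\tfrac12F_1\big)=R(F_0)\cap R(F_1)\tag{2.1}$$
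whenever all three distributions lie in $\mathcal M$.

Throughout, $d\ge2$. We write $\mathcal M_{\rm inc,cont}$ for the laws on $\mathbb R^d$ all of whose one-dimensional projections have continuous, strictly increasing distribution functions. It contains every law with a positive density.

## 3 Structural results

### 3.1 A parallelogram property

If a perturbation leaves the report unchanged along a whole segment, the score must value it in the same way at both ends.

**Lemma 3.1.** *Let $S$ be consistent for $R$, let $F_\lambda=(1-\lambda)F_0+\lambda F_1$, and let $n$ be a signed measure. Suppose that $F_\lambda,F_\lambda+n\in\mathcal M$ and $R(F_\lambda+n)=R(F_\lambda)$ for all $\lambda\in[0,1]$. Then $\bar S(R(F_0),n)=\bar S(R(F_1),n)$.*

*Proof.* Put $S_\lambda=\bar S(R(F_\lambda),\cdot)$ and $m(\lambda)=S_\lambda(F_1-F_0)$. Adding $(S_\lambda-S_{\lambda'})(F_\lambda+n)\le0$ and $(S_{\lambda'}-S_\lambda)(F_{\lambda'})\le0$ gives
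$$S_\lambda(n)-S_{\lambda'}(n)\le(\lambda-\lambda')\big(m(\lambda')-m(\lambda)\big).$$
The right side is symmetric in $\lambda,\lambda'$. It therefore bounds the absolute value of the left side, and $m$ is non-increasing. Summing over the grid of mesh $1/k$ yields $|S_1(n)-S_0(n)|\le(m(0)-m(1))/k$. Let $k\to\infty$. ∎

### 3.2 Elicitability of coarsenings

Let $E$ be a Fréchet space of finite signed measures whose topology is finer than that of total variation. Let $\mathcal C\subset E$ be a non-empty open convex cone of positive measures, and let $\mathcal M$ be the probability measures in $\mathcal C$. Functionals are extended to $\mathcal C$ by normalisation.

Let $X$ be a smooth manifold and $V(x,y)$ a function such that $g\mapsto V_g:=\int V(\cdot,y)\,g(\mathrm dy)$ maps $E$ continuously to $C^\infty(X)$. Define
$$T(f)=\{V_f\ge0\},\qquad Z(f)=\{V_f=0\},\qquad \operatorname{sep}(f,f')=\{V_fV_{f'}<0\}.$$
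We assume the following.

* **(A1)** For each $x$, the value $V_f(x)$ takes both signs as $f$ ranges over $\mathcal C$.
* **(A2)** For $f\in\mathcal C$, the differential of $V_f$ does not vanish on $Z(f)$. The sets $Z(f')$ with $f'$ near $f$ lie in a common compact set.
* **(A3)** Let $\theta\mapsto f_\theta$ be an affine map from a compact interval or triangle $\Delta$ to $\mathcal C$. Then there is a continuous linear map $C^\infty(X)\to C^\infty(\Delta,E)$, $\varphi\mapsto(g_\theta)$, such that $V_{g_\theta}-\varphi$ and its differential vanish on $Z(f_\theta)$.

**Proposition 3.2.** *Under (A1)–(A3), for every consistent score $S$ for $T$ there is a Radon measure $\mu\ge0$ on $X$ such that, for all $F,F'\in\mathcal M$,*
$$\int_{\{V_FV_{F'}<0\}}|V_F|\,\mathrm d\mu\ \le\ \bar S(T(F'),F)-\bar S(T(F),F)\ \le\int_{\{V_FV_{F'}\le0\}}|V_F|\,\mathrm d\mu.\tag{3.1}$$

*Proof.* See Appendix A. ∎

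Call $R$ a *coarsening* of $T$ if it is a function of $T$. Its *hidden set* is the open set
$$N=\bigcup\{\operatorname{sep}(F,F') : R(F)=R(F')\}.$$

**Theorem 3.3.** *Assume (A1)–(A3). A coarsening $R$ of $T$ is elicitable if and only if $\operatorname{sep}(F,F')\not\subseteq N$ whenever $R(F)\neq R(F')$. If $N=X$, every consistent score for $R$ gives all reports the same expected score.*

*Proof.* A consistent score for $R$ is consistent for $T$. The lower bound in (3.1) gives $\mu(N)=0$, and the upper bound then proves the last assertion.

Suppose that the score is strictly consistent and that $\operatorname{sep}(F,F')\subseteq N$. Put $F''=(F+F')/2$. Every point with $V_F\neq0$ and $V_FV_{F''}\le0$ lies in $\operatorname{sep}(F,F')$. By the upper bound, $R(F'')$ is optimal under $F$, so $R(F'')=R(F)$. By symmetry $R(F'')=R(F')$.

Conversely, let $(x_j)$ be dense in $X\setminus N$. Let $X_A$ be the union of the sets $\{V_F>0\}$ with $R(F)=A$, and put
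$$S(A,y)=-\sum_jc_j\mathbb 1\{x_j\in X_A\}V(x_j,y).$$
Choose $c_j>0$ so that $\sum_j c_j|V(x_j,\cdot)|$ is integrable under one member of $\mathcal C$. Since $\mathcal C$ is open, its members dominate each other up to constants, so integrability holds under all of them. Outside $N$, the set $X_{R(F)}$ contains $\{V_F>0\}$ and misses $\{V_F<0\}$. Hence $R(F)$ minimises the expectation of every summand, while $R(F')$ fails to do so if $x_j\in\operatorname{sep}(F,F')$. ∎

## 4 M-quantile regions and cone quantiles

### 4.1 Notation

Let $\psi$ be odd, non-decreasing and positive on $(0,\infty)$, with $|\psi(z)|\le C(1+|z|)^\kappa$. For $\tau\in(0,1)$ put $\psi_\tau(z)=|\tau-\mathbb 1\{z<0\}|\,\psi(z)$. Let $\mathcal M_\kappa$ consist of the laws in $\mathcal M_{\rm inc,cont}$ with a finite moment of order $\kappa$. For $F\in\mathcal M_\kappa$ and a unit vector $u$, the directional $M$-quantile $h_F(u)$ is the unique solution $t$ of
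$$\mathbf E_F\,\psi_\tau(\langle u,Y\rangle-t)=0 .$$
It is continuous in $u$. The choice $\psi=\operatorname{sgn}$ gives quantiles, linear $\psi$ gives expectiles, and $\psi(z)=\operatorname{sgn}(z)|z|^{p-1}$ gives $L^p$-quantiles.

Let $K$ be a closed convex cone with non-empty interior, let $W=K\cap\mathbb S^{d-1}$, and put
$$R(F)=\{z\in\mathbb R^d:\langle u,z\rangle\le h_F(u)\text{ for all }u\in W\}.$$
We consider two cases:

* **(I)** $\tau>1/2$, with $\psi$ and $K$ arbitrary;
* **(II)** $\tau\le1/2$, $\psi=\operatorname{sgn}$, and $K$ contains no line.

For $K=\mathbb R^d$, the set $R(F)$ is the Daouia–Paindaveine region of order $1-\tau$. If also $\psi=\operatorname{sgn}$, it is the Tukey region of depth $1-\tau$. For $\psi=\operatorname{sgn}$ and $-K$ the dual of an ordering cone, it is the lower cone quantile of level $1-\tau$. In both families, the levels omitted by (I) and (II) give only sets without interior. A cone of lower dimension defines the same functional of the projection of $Y$ onto its span.

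Fix $n>d+\kappa$. Let $E$ be the Fréchet space of smooth functions with $\sup_y(1+|y|)^{n+|\gamma|}|\partial^\gamma f(y)|<\infty$ for all multi-indices $\gamma$. Let $E_+$ be the open cone on which $\inf_y(1+|y|)^nf(y)>0$. It is invariant under invertible affine maps and contains all finite mixtures of multivariate $t$-densities with $n-d$ degrees of freedom. Let $\mathcal D$ be the probability densities in $E_+$ whose region has non-empty interior.

### 4.2 Elicitability

**Theorem 4.1.** *In cases (I) and (II), the following holds on every class $\mathcal D\subseteq\mathcal M\subseteq\mathcal M_\kappa$.*

1. *$R$ is not selectively elicitable.*
2. *$R$ is exhaustively elicitable if and only if $\psi$ is linear.*
3. *Let $K=\mathbb R^d$ and $\psi(z)=\operatorname{sgn}(z)|z|^{p-1}$ with $p\ge1$, $p\ne2$. Then every consistent score satisfies $S(A,\cdot)=S(A',\cdot)$ almost everywhere, for all $A,A'\in R(\mathcal D)$.*

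The proof applies Theorem 3.3 with $V((u,t),y)=\psi_\tau(\langle u,y\rangle-t)$. In case (I) we take $X=\mathbb S^{d-1}\times(0,\infty)$ and $\mathcal C=\{f\in E_+:h_f>0\}$. Every even $f\in E_+$ lies in $\mathcal C$, because $\psi_\tau(z)+\psi_\tau(-z)=(2\tau-1)|\psi(z)|$.

In case (II) we take $X=\mathbb S^{d-1}\times\mathbb R$ and $\mathcal C=E_+$. Fix a vector $e$ with $\langle u,e\rangle>0$ on $W$. We replace $\tau$ by a smooth function $\tau(u)\in[\tau,1)$ that equals $\tau$ on $W$ and $1-\tau/2$ where $\langle u,e\rangle\le0$. This leaves $R$ unchanged.

In both cases $h_f(u)+h_f(-u)>0$, the set $Z(f)$ is the graph of $h_f$, and $R$ is a coarsening of $T$.

**Lemma 4.2.** *Assumptions (A1)–(A3) hold. In case (I), for every $t>0$ there is $f\in\mathcal C$ with $h_f\equiv t$.*

*Proof.* See Appendix B. ∎

We can therefore modify $h_f$ locally. Let $O$ be a neighbourhood of $(u,h_f(u))$. By (A3), choose $g$ such that $V_g$ agrees on $Z(f)$ with a narrow non-negative bump at this point. For small $r>0$, the measures $f_\pm=f\pm rg$ satisfy
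$$h_{f_-}\le h_f\le h_{f_+}\ \text{ with strict inequalities at }u,\qquad \operatorname{sep}(f_-,f_+)\subseteq O.\tag{4.1}$$

Call $(u,t)$ *tight* if $u\in W$ and there are $f\in\mathcal C$ and $z\in R(f)$ with $\langle u,z\rangle=h_f(u)=t$. Then $z\in R(f_+)\setminus R(f_-)$. By Theorem 3.3, $R$ cannot be elicitable if some tight point is hidden. The next two lemmas supply such a point.

**Lemma 4.3.** *If $\psi$ is not linear, there is $t$ with $\operatorname{int}W\times\{t\}\subseteq N$. If $\psi$ is moreover a signed power, this holds for every $t>0$ in case (I) and every real $t$ in case (II).*

*Proof.* In case (II) put $\Psi_t(z)=\psi_\tau(z-t)$. This function has a jump. In case (I) put $\Psi_t(z)=\psi_\tau(z-t)+\psi_\tau(-z-t)$.

In case (I), suppose that $\Psi_t''\ge0$ as a distribution for every $t>0$. Letting $t\downarrow0$ gives $\psi''\ge0$ on $(0,\infty)$. On $|z|<t$ we have $\Psi_t(z)=-(1-\tau)(\psi(t-z)+\psi(t+z))$, which forces $\psi''=0$ on $(0,2t)$. So $\psi$ is affine on $(0,\infty)$. Since $\Psi_t$ has no jump at $t$, the function $\psi$ is linear, a contradiction.

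In either case we may thus fix $t$ such that $\Psi=\Psi_t$ is not almost everywhere equal to a convex function. For signed powers any $t$ will do. There are then continuity points $z,z\pm\delta$ of $\Psi$ with $\Psi(z+\delta)+\Psi(z-\delta)<2\Psi(z)$. There are also continuity points $z_\pm$ with $\pm\Psi(z_\pm)>0$. In case (I) this follows from the spherical laws used for (A1) in Appendix B.

Rotate so that the given interior direction is $e_1$. Put mass $1/2$ on each of $(z,\delta,\dots,\delta)$ and $(z,-\delta,\dots,-\delta)$. Add positive masses at $z_\pm e_1$ so that $\Psi(y_1)$ integrates to zero, and symmetrise in case (I). Now convolve with a narrow spherical $t$-density, readjust the added masses slightly, and normalise. This gives a random vector $Y$ with density in $\mathcal C$ such that, for some $t'<t$,
$$\mathbf E\,\psi_\tau(Y_1-t)=0,\qquad \mathbf E\,\psi_\tau(Y_1\pm Y_j-t')<0\quad(j\ge2).$$

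Let $f$ be the density of $(Y_1,MY_2,\dots,MY_d)$. Put $m=\sqrt{1+M^{-2}}$ and $v_j^\pm=(e_1\pm e_j/M)/m$. Then $h_f(e_1)=t$. For large $M$ we have $v_j^\pm\in W$ and, by dominated convergence, $h_f(v_j^\pm)<t'/m$. The constraints in the directions $v_j^\pm$ therefore imply $z_1+\max_{j\ge2}|z_j|/M\le t'$. This in turn implies
$$\langle u,z\rangle\le u_1t'\qquad\text{whenever } u_1\ge M\textstyle\sum_{j\ge2}|u_j| .$$
So every constraint sufficiently close to $(e_1,t)$ is redundant. For a small neighbourhood $O$ in (4.1) we obtain $R(f_-)=R(f_+)$, and hence $(e_1,t)\in N$. ∎

**Lemma 4.4.** *In case (I), every point of $W\times(0,\infty)$ is tight. In case (II), some point of $\operatorname{int}W\times\mathbb R$ is tight.*

*Proof.* In case (I), take $h_f\equiv t$ and $z=tu$.

In case (II), fix $u_0\in\operatorname{int}W$. Split a spherical $t$-vector $\xi$ into components $\xi^\parallel$ and $\xi^\perp$ parallel and orthogonal to $u_0$. Let $F$ mix the laws of $-u_0+\xi^\parallel/M+M\xi^\perp$ and $e+\xi/M$ with weights $3\tau/2$ and $1-3\tau/2$. As $M\to\infty$, the probability of $\{\langle u,Y\rangle\le0\}$ tends to $3\tau/2$ for $u=u_0$, and to $3\tau/4$ uniformly on $\partial W$.

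For large $M$, therefore, $h_F(u_0)<0$ and $h_F>0$ on $\partial W$. The minimum $c$ of $h_F(u)/\langle u,e\rangle$ over $W$ is then attained at an interior point. There $z=ce$ witnesses tightness. ∎

*Proof of Theorem 4.1.* (1) Choose $F_0,F_1\in\mathcal D$ with $h_{F_0}<h_{F_1}$ on $W$, using Lemma 4.2 in case (I) and a translation by $e$ in case (II). The region of their mixture contains a neighbourhood of $R(F_0)=R(F_0)\cap R(F_1)$. This violates (2.1).

(2) If $\psi$ is not linear, Lemmas 4.3 and 4.4 give a point that is both tight and hidden. If $\psi$ is linear, we are in case (I). Expectiles of level $\tau>1/2$ are sublinear (Bellini et al., 2014), so $h_F$ is a support function. It thus agrees on $W$ with the support function $\sigma_A$ of $A=R(F)$. The score
$$S(A,y)=-\int_W\int_0^{\sigma_A(u)}\psi_\tau(\langle u,y\rangle-t)\,\mathrm dt\,\mathrm du$$
is strictly consistent, since each expected inner term is uniquely minimised at $h_F(u)$.

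(3) Here $N=X$ by Lemma 4.3. Suppose $0$ is interior to both $A$ and $A'$. By Theorem 3.3, $S(A,\cdot)-S(A',\cdot)$ annihilates $\mathcal C$, hence $E$, and so vanishes almost everywhere. By translation, the same holds for any two regions with a common interior point. Finally, any two regions in $R(\mathcal D)$ lie in a large ball, which is itself in $R(\mathcal D)$. ∎

The proof also shows that no directional quantile can be spared.

**Corollary 4.5.** *In case (I), every elicitable coarsening of $f\mapsto h_f$ on $\mathcal C$ that determines $R(f)$ also determines $h_f$ on all of $W$.*

*Proof.* By (4.1) and Theorem 3.3, its hidden set contains no tight point. By Lemma 4.4, it misses $W\times(0,\infty)$. ∎

**Remark 4.6.** On $\mathcal D$, the functional $R$ has convex level sets. Indeed, suppose $R(F_0)=R(F_1)=A$. At a boundary point of $A$ with a unique outer normal $u$, we must have $u\in W$ and $h_{F_0}(u)=h_{F_1}(u)=\sigma_A(u)$. These equalities pass to mixtures, and the corresponding halfspaces cut out $A$ (Rockafellar, 1970, Theorem 18.8). So the region of a mixture lies in $A$. It also contains $A$, since its directional $M$-quantiles lie between $h_{F_0}$ and $h_{F_1}$.

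## 5 Families of Tukey depth regions

For $F\in\mathcal M_{\rm inc,cont}$, the Tukey depth is the continuous positive function
$$D_F(x)=\min_{|u|=1}F(H_{x,u}),\qquad H_{x,u}=\{y:\langle u,y-x\rangle\ge0\}.$$
For a non-empty set $L\subseteq(0,1/2)$, let $R_L(F)=(\{D_F\ge\alpha\})_{\alpha\in L}$.

**Theorem 5.1.** *Let $\mathcal M\subseteq\mathcal M_{\rm inc,cont}$ contain all laws with a positive density. Then $R_L$ is elicitable on $\mathcal M$ if and only if $L$ is dense in $(0,\sup L)$.*

### 5.1 A strictly consistent score

*Proof of sufficiency.* Let $a=\sup L$. By density, reporting $R_L(F)$ is equivalent to reporting the function $\min(D_F,a)$.

We first show that this function reveals the minimising halfspaces. Suppose $u$ attains $D_F(x)$. Then $D_F(z)<D_F(x)$ whenever $\langle u,z-x\rangle>0$. So $u$ is an outer normal at $x$ of the convex set $\{D_F\ge D_F(x)\}$.

If this set has two distinct unit normals $u_1,u_2$ at $x$, there is a rational vector $v$ with $\langle u_1,v\rangle>0>\langle u_2,v\rangle$. Then $x$ is the strict maximiser of $D_F$ on the line $x+\mathbb Rv$. For fixed $v$, such points form a Borel set that meets each parallel line at most once, and so form a null set.

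Hence a report $D$ has a unique unit outer normal $u_D(x)$ at almost every $x$ with $D(x)<a$. This normal is a minimising direction for every $F$ with $\min(D_F,a)=D$, and it is continuous on the set where it is unique. For a positive probability density $w$, define
$$S(D,y)=\int\Big[D(x)^2+2\big(a-D(x)\big)\,\mathbb 1\{y\in H_{x,u_D(x)}\}\Big]w(x)\,\mathrm dx .\tag{5.1}$$
Let $D_*=\min(D_F,a)$. We have $F(H_{x,u_D(x)})\ge D_*(x)$, with equality if $D=D_*$ and $D_*(x)<a$. Therefore
$$\bar S(D,F)-\bar S(D_*,F)\ \ge\int(D-D_*)^2\,w\,\mathrm dx .$$
Since reports are continuous, $S$ is strictly consistent. ∎

### 5.2 A gap in the levels rules out elicitability

Suppose that $L$ is not dense in $(0,\sup L)$. Then there are $0<\beta<\alpha<1/2$ such that $L$ misses $[\beta,\alpha)$ and meets $[\alpha,\alpha+\varepsilon)$ for every $\varepsilon>0$. We use this gap to build distributions whose report sees only the middle fifth of a small movable mass. A parameter $\lambda$ gradually hides that part as well.

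Appendix C provides a ball $U_1$, a function $s$ on $U_1$, and an open interval $I_0$. A *front* is a non-degenerate compact interval $I\subset I_0$. We write $I<I'$ if $\max I<\min I'$. Each front carries a fixed law $\nu_I$ on $U_1$ with bounded density, under which $s$ is uniform on $I$. A law $\nu$ on $U_1$ with bounded density *has front $I$* if it equals $\nu_I/5$ on $\{s\in I\}$ and gives mass $2/5$ to each of $\{s<\min I\}$ and $\{s>\max I\}$.

**Lemma 5.2.** *There are laws with positive densities,*
$$F(\lambda,\nu,\rho)=(1-\lambda)B_0+\lambda B_1+\delta\nu+\Pi_\rho,\qquad \lambda\in[0,1],\ \rho>0,$$
*with fixed $B_0,B_1,\delta$, and for every $M$ a number $\rho_M>0$, with the following properties. Among those with $\rho\le\rho_M$ and with $\nu$ having a front and a density bounded by $M$:*

* *(a) the report $R_L$ depends only on $\lambda$ and the front;*
* *(b) for $\lambda=0$ it does not depend on the front;*
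* *(c) for $\lambda=1$, disjoint fronts give different reports.*

*Proof.* See Appendix C. ∎

*Proof of necessity in Theorem 5.1.* Suppose $S$ is strictly consistent. For small $\rho$, let $A_0$ be the report at $\lambda=0$, and let $A_I$ be the report at $\lambda=1$ with front $I$. Put
$$\Gamma(I)=\bar S\big(A_0,F(1,\nu,\rho)\big)-\bar S\big(A_I,F(1,\nu,\rho)\big),$$
where $\nu$ has front $I$. A different choice of $\nu$ and of the sufficiently small $\rho$ changes $F(\lambda,\nu,\rho)$ by a signed measure independent of $\lambda$. By (a), (b) and Lemma 3.1, $\Gamma(I)$ does not depend on this choice.

Let $I<I'<I''$, and choose fronts $J<I$ and $J'>I''$. The laws
$$\tfrac15(2\nu_J+\nu_I+\nu_{I'}+\nu_{J'})\qquad\text{and}\qquad\tfrac15(\nu_J+\nu_{I'}+\nu_{I''}+2\nu_{J'})$$
have fronts $I$ and $I''$, and their average has front $I'$. Strict consistency and (c) give
$$\Gamma(I')<\tfrac12\Gamma(I)+\tfrac12\Gamma(I'')\qquad\text{for all } I<I'<I''.\tag{5.2}$$

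Insert $k-1$ fronts between $I$ and $I'$ and iterate (5.2). This gives $\Gamma(I')-\Gamma(I'')\le2^{-k}(\Gamma(I)-\Gamma(I''))$, so $\Gamma(I')\le\Gamma(I'')$. Symmetrically, $\Gamma(I')\le\Gamma(I)$. Every front has further fronts on both sides, so $\Gamma$ takes the same value on any two disjoint fronts. This contradicts (5.2). ∎

**Remark 5.3.** The laws in Lemma 5.2 can be taken arbitrarily close to a normal law in total variation. If $\sup L<1/2$, all reported regions then have non-empty interior. The densities are unbounded, however. Theorem 4.1 treats a single level on smooth densities, but we do not know whether the full classification persists on that class.

## 6 Connections to the literature

### 6.1 Statistical forecast evaluation

Scores obtained by integrating an identification function appear in Ehm et al. (2016) for quantiles and expectiles, and for sets in FFHR, Fissler, Hlavinová and Rudloff (2019), and Meng et al. (2020). Proposition 3.2 is the converse that our argument needs. Its finite-dimensional predecessor is the separability of smooth scores for vectors of quantiles or expectiles (Fissler & Ziegel, 2016, Proposition 4.2). Step 2 of Appendix A adapts their use of symmetric second derivatives, which goes back to Osband (1985). An envelope argument in the manner of Milgrom and Segal (2002) replaces smoothness.

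The mode (Heinrich, 2014) and the shortest prediction interval (FFHR; Brehmer & Gneiting, 2021) are earlier examples of non-elicitability despite convex level sets. The arguments of FFHR and Brehmer and Gneiting use distributions with atoms or with gaps in their support. Neither occurs here.

The score (5.1) applies, at each point $x$, the known construction that elicits a Bayes risk together with its minimiser (Frongillo & Kash, 2021). The additional observation is that the depth function already reveals its minimisers. The result is not a consequence of the existence of strictly proper scoring rules, because depth does not determine the distribution (Nagy, 2021).

### 6.2 Risk measurement and regression

Ziegel (2016) showed that expectiles are the only elicitable coherent risk measures. Theorem 4.1 singles them out among $M$-quantiles without assuming coherence: in dimension at least two, elicitability of the region forces it. The positive half rests on known sublinearity, and the new content is the converse.

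Hallin et al. (2010) and Daouia and Paindaveine (2019) obtain regression regions by fitting direction by direction and then intersecting. Theorem 4.1 shows that, except for expectiles, this detour cannot be replaced by a strictly consistent loss evaluated at the region itself. Theorem 5.1 supplies such a loss for the whole depth function.

## Appendix

### A Proof of Proposition 3.2

Write $S_f=\bar S(T(f),\cdot)$. This linear functional on $E=\mathcal C-\mathcal C$ is the pointwise limit of those given by truncating the score. It is therefore continuous, by the Banach–Steinhaus theorem. The function
$$G(f)=S_f(f)=\min_{f'}S_{f'}(f)$$
is concave and upper semicontinuous, with supergradient $S_f$. By Baire's theorem it is bounded below on some open set, and concavity makes it locally bounded on $\mathcal C$. Since $S_f(\pm v)\ge G(f\pm v)-G(f)$, the $S_f$ are locally equicontinuous.

Along a smooth family $f_\theta$ on a compact interval or triangle, $G(f_\theta)$ is thus Lipschitz. By the supergradient inequality, its partial derivatives equal $S_{f_\theta}(\partial_if_\theta)$ at every interior point of differentiability.

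**Step 1: an envelope identity.** Let $f_\theta$ be affine. Call a smooth family $n_\theta\in E$ *null* if $V_{n_\theta}=0$ on $Z(f_\theta)$. By (A2) and Hadamard's lemma, $|V_{n_\theta}|\le C|V_{f_\theta}|$ on compact sets. Together with the compactness in (A2), this gives $T(f_\theta+\varepsilon n_\theta)=T(f_\theta)$ for some $\varepsilon>0$ and all $\theta$. Hence $\varepsilon S_{f_\theta}(n_\theta)=G(f_\theta+\varepsilon n_\theta)-G(f_\theta)$, and
$$S_{f_\theta}(n_\theta)\text{ is Lipschitz},\qquad \partial_i\big[S_{f_\theta}(n_\theta)\big]=S_{f_\theta}(\partial_in_\theta)\ \text{ a.e.}\tag{A.1}$$

For the families $g_\theta$ in (A3), each $\partial_ig_\theta$ is null. To see this, differentiate $(V_{g_\theta}-\varphi)(x_\theta)=0$ along a smooth local choice $x_\theta\in Z(f_\theta)$.

**Step 2: a path-independent integral.** Let $f_s=(1-s)f_0+sf_1$. A smooth path $g_s$ *represents* $\varphi$ if $V_{g_s}=\varphi$ on $Z(f_s)$. Put
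$$J(\varphi;f_0,f_1)=S_{f_0}(g_0)-S_{f_1}(g_1)+\int_0^1S_{f_s}(\dot g_s)\,\mathrm ds .$$
For the representative from (A3), the integrand is Lipschitz. Any other representative differs from it by a null path. By (A.1), the integrand is then measurable and the value of $J$ is the same. By (A3), $J$ is linear and continuous in $\varphi$.

On a triangle, take $g_\theta$ from (A3) and put $P_i=S_{f_\theta}(\partial_ig_\theta)$. By (A.1), these functions are Lipschitz and
$$\partial_2P_1=S_{f_\theta}(\partial_1\partial_2g_\theta)=\partial_1P_2\quad\text{a.e.}$$
Green's theorem yields
$$J(\varphi;f_0,f_1)+J(\varphi;f_1,f_2)=J(\varphi;f_0,f_2).\tag{A.2}$$

**Step 3: a distribution.** By (A1), the open sets $O(f_0,f_1)=\{V_{f_0}<0<V_{f_1}\}$ cover $X$. Suppose $\varphi$ is supported in $O(f_0,f_1)\cap O(f_0',f_1')$. Then $g\equiv0$ represents $\varphi$ along $[f_0,f_0']$ and along $[f_1,f_1']$. By (A.2), $J(\varphi;f_0,f_1)=J(\varphi;f_0',f_1')$. These functionals therefore glue to a distribution $\mu$ on $X$.

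**Step 4: second derivatives of $G$.** Call $(f,g)\in\mathcal C\times E$ *transversal* if $V_g>0$ on $Z(f)$. By (A2), this is an open condition. By (A3) with $\varphi\equiv1$, every $f$ has a transversal partner.

Suppose $(f+rg,g)$ is transversal for $|r|\le\varepsilon$, and let $\chi\in C_c^\infty(-\varepsilon,\varepsilon)$. The function $V_g\,\chi(-V_f/V_g)$, set to zero where $V_g\le0$, is a test function on $O(f-\varepsilon g,f+\varepsilon g)$. It is represented by $\chi(r)g$. Hence
$$\mu\big(V_g\,\chi(-V_f/V_g)\big)=\int\chi'(r)\,S_{f+rg}(g)\,\mathrm dr=-\int\chi''(r)\,G(f+rg)\,\mathrm dr .\tag{A.3}$$
By concavity, this is non-negative if $\chi\ge0$.

**Step 5: $\mu$ is a measure.** Fix $x_0\in X$. By (A1) and convexity, there is a transversal pair $(f,e)$ with $x_0\in Z(f)$. With $\varepsilon$ as in Step 4, put $f_s=f+se$, $O=O(f_{-\varepsilon},f_\varepsilon)$, and $s(x)=-V_f(x)/V_e(x)$ on $O$.

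Let $0\le w\in C_c^\infty(-\varepsilon,\varepsilon)$ equal $1$ near $0$. Let $g_s$ represent a smooth function $a>0$ along $f_s$, and let $0\le\chi\in C_c^\infty(-1,1)$ have integral $1$. For small $\delta$, apply (A.3) to each pair $(f_s,g_s)$ and integrate. This gives $\mu(\varphi_\delta)\ge0$ for
$$\varphi_\delta=\int w(s)\,V_{g_s}\,\frac1\delta\,\chi\Big(-\frac{V_{f_s}}{\delta V_{g_s}}\Big)\,\mathrm ds .$$

For small $\delta$, these functions are supported in a fixed compact subset of $O$. There $V_{f_s}(x)=(s-s(x))V_e(x)$ and $V_{g_{s(x)}}(x)=a(x)$. The substitution $s=s(x)+\delta v$ shows that
$$\varphi_\delta\to w(s(\cdot))\,a^2/V_e\qquad\text{in } C_c^\infty(O).$$
Given a test function $\eta\ge0$ supported near $x_0$, choose $a^2=(\eta+c)V_e$ on the support of $w(s(\cdot))$, and let $c\downarrow0$. We obtain $\mu(\eta)\ge0$. So $\mu$ is a non-negative Radon measure.

**Step 6: comparison.** Fix $f_*\in\mathcal C$ and define
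$$S^\mu_f(g)=-\int(\mathbb 1_{T(f)}-\mathbb 1_{T(f_*)})V_g\,\mathrm d\mu,\qquad G^\mu(f)=S^\mu_f(f).$$
The integrand has compact support by (A2). We have
$$S^\mu_{f'}(f)-G^\mu(f)=\int_{T(f)\triangle T(f')}|V_f|\,\mathrm d\mu\ \ge0,\tag{A.4}$$
so $G^\mu$ is concave with supergradients $S_f^\mu$.

In the situation of Step 4, and for $|r|<\varepsilon$, the set $T(f+rg)$ varies only inside $O(f-\varepsilon g,f+\varepsilon g)$, where it equals $\{-V_f/V_g\le r\}$. Fubini's theorem shows that (A.3) also holds for $G^\mu$. Thus $H=G-G^\mu$ is locally affine along transversal lines.

Restrict $H$ to a finite-dimensional subspace containing a transversal pair $(f,e)$. Near $f$, its distributional Hessian vanishes on an open set of directions, and therefore vanishes. So $H$ is affine on every segment in $\mathcal C$. Being positively homogeneous, it extends to a linear functional on $E$.

It follows that $\tilde S_{f'}=S_{f'}-H$ satisfies $\tilde S_{f'}(f')=G^\mu(f')$ and, for small $r$ of either sign,
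$$\tilde S_{f'}(f'+rf)\ge G^\mu(f'+rf)\ge G^\mu(f')+rS^\mu_{f'+rf}(f).$$
For small $r>0$ this gives $S^\mu_{f'+rf}(f)\le\tilde S_{f'}(f)\le S^\mu_{f'-rf}(f)$. Subtract $G^\mu(f)=\tilde S_f(f)$, use (A.4), and let $r\downarrow0$. Dominated convergence yields (3.1). ∎

### B Proof of Lemma 4.2

Applying rotations and translations to the density shows that $g\mapsto V_g$ maps $E$ continuously to $C^\infty(X)$. If $f_u$ is the density of $\langle u,Y\rangle$, then $\partial_tV_f(u,t)=-\int f_u(z+t)\,\mathrm d\psi_\tau(z)<0$. This gives (A2). In case (I), $\mathcal C$ is open and convex, since $h_f>0$ means $\int\psi_\tau(\langle u,y\rangle)f(y)\,\mathrm dy>0$ for all $u$.

In case (II), translations give (A1). In case (I), take a spherical $t$-law of scale $\sigma$ with marginal density $p_\sigma$. Then
$$V_f(u,t)=\int_0^\infty\psi(z)\big[\tau p_\sigma(z+t)-(1-\tau)p_\sigma(z-t)\big]\,\mathrm dz .$$
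This is negative for small $\sigma$. It is positive for large $\sigma$, because $\log p_1$ is Lipschitz. This proves (A1), and a mixture of two such laws has $h_f\equiv t$.

For (A3) we need the following fact.

*Claim. If $t+t'>0$, the distributions $\psi_\tau(z-t)$, $\psi_\tau'(z-t)$, $\psi_\tau(-z-t')$ and $\psi_\tau'(-z-t')$ are linearly independent modulo polynomials in $z$.*

For $\psi=\operatorname{sgn}$ these are steps and point masses at two distinct points, whatever the levels. So consider case (I), and translate to make $t=t'=r>0$. Adding or subtracting its reflection turns a non-trivial relation into one of the form
$$\chi(z-r)+\varsigma\,\chi(-z-r)=P(z),\qquad \chi=a\psi_\tau+b\psi_\tau',\tag{B.1}$$
with $(a,b)\ne0$, $\varsigma=\pm1$ and $P$ a polynomial. Put $\Theta v=-\varsigma\frac{1-\tau}{\tau}\,v(\cdot+2r)$. Restricting (B.1) to $z>r$ gives
$$a(1+\Theta)\psi+b(1-\Theta)\psi'=\text{a polynomial on }(0,\infty).$$

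Since $(1-\tau)/\tau<1$, the Neumann series inverts $1\pm\Theta$ on restrictions of tempered distributions to $(0,\infty)$. The inverses commute with differentiation and preserve polynomials. For small $\varepsilon>0$ they are bounded in the norm $\|v\|=\operatorname{ess\,sup}_{x>0}e^{-\varepsilon x}|v(x)|$.

If $b=0$, then $\psi$ is a polynomial on $(0,\infty)$. Otherwise $\psi'=B\psi+{}$a polynomial, where $B$ is bounded and commutes with differentiation, so $\|\psi^{(k)}\|\le C^{k+1}$. In both cases $\psi$ is analytic away from $0$. By (B.1), $\chi$ is then analytic near $0$, and hence so is $\psi_\tau$, up to a null set. But $(1-\tau)\psi_\tau(z)+\tau\psi_\tau(-z)$ vanishes for $z>0$ and equals $(1-2\tau)\psi(z)\ne0$ for $z<0$. This contradiction proves the claim.

Let $\mathcal S_0$ be the real Schwartz functions on $\mathbb R$ whose Fourier transforms have compact support in $\mathbb R\setminus\{0\}$. A tempered distribution that annihilates $\mathcal S_0$ is a polynomial. Consider the functionals
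$$k\mapsto\int\psi_\tau(z-t)k(z)\,\mathrm dz,\qquad k\mapsto\int\psi_\tau(-z-t')k(z)\,\mathrm dz,$$
each followed by its derivative in $t$ or $t'$, at $t=h_{f_\theta}(u)$ and $t'=h_{f_\theta}(-u)$. By the claim, these four functionals are independent on $\mathcal S_0$. By compactness, there are $k_1,\dots,k_m\in\mathcal S_0$ on which they form a smooth $4\times m$ matrix $A(u,\theta)$ of rank $4$.

Take a finite partition of unity on the sphere, each member $\zeta$ being supported in an open set $O$ disjoint from $-O$. For one such $\zeta$, define
$$c(u,\theta)=\zeta(u)\,A^\top(AA^\top)^{-1}(\varphi,\partial_t\varphi,0,0)^\top,$$
where $\varphi$ and $\partial_t\varphi$ are evaluated at $(u,h_{f_\theta}(u))$. Define $g_\theta$ through its Fourier transform by
$$\hat g_\theta(\xi u)=\sum_lc_l(u,\theta)\,\hat k_l(\xi)\qquad(u\in O,\ \xi\in\mathbb R),$$
and $\hat g_\theta=0$ elsewhere. Then $g_\theta$ is a real Schwartz function. It depends smoothly on $\theta$, and linearly and continuously on $\varphi$.

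By the Fourier slice formula, its marginal in a direction $u\in O$ is $\sum_lc_lk_l$. Its marginal in direction $-u$ is the reflection of this function, and all other marginals vanish. So $V_{g_\theta}=\zeta\varphi$ and $\partial_tV_{g_\theta}=\zeta\,\partial_t\varphi$ on the whole graph $Z(f_\theta)$. Summing over the partition gives (A3), since tangential derivatives then agree automatically. ∎

### C Proof of Lemma 5.2

**The construction.** Let $H_0=\{y_1\ge0\}$. Let $B_*$ be the normal law with identity covariance, centred on the negative first axis, for which $B_*(H_0)=\alpha$. On $\partial H_0$ its depth has the strict maximum $\alpha$ at $0$. Choose a simplex $\Sigma\subset\partial H_0$ with vertices $v_1,\dots,v_d$ and with $0$ in its relative interior, so small that $D_{B_*}>\beta$ on $\Sigma$. Let $b_1(y),\dots,b_d(y)$ be the barycentric coordinates of the projection of $y$ onto $\partial H_0$.

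For $\delta>0$ put $m=11\delta/20$ and $\gamma=\delta/(40d)$. Let $B_0,B_1$ be multiples of translates of $B_*$ along the first axis, each of total mass $1-\delta-(d-1)m-d\gamma$, with
$$B_0(H_0)=\alpha-\delta,\qquad B_1(H_0)=\alpha-\delta/2 .$$
Write $B_\lambda=(1-\lambda)B_0+\lambda B_1$. For small $\delta$, every law $F\ge B_\lambda$ is close to $B_*$ in total variation. Fix $\delta$ so small that $B_\lambda(H_0^c)>1/2$ and, for all such $F$:

* $D_F>\beta$ on a fixed neighbourhood of $\Sigma$;
* $D_F<\alpha$ on a fixed neighbourhood of the relative boundary of $\Sigma$, and outside a fixed ball.

For small $r>0$, let $U_i$ be the closed ball of radius $r/4$ about $v_i$. Let $Q_i$ be uniform on the ball of radius $r$ about $v_i+re_1/2$. A halfspace that meets $U_i$ has $Q_i$-mass at least $c_1>0$. If its inner normal is close to $e_1$, the mass is at least $c_2>1/2$. Both constants depend only on $d$.

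For $i\ge2$, let $P_i^\rho$ be the law of $v_i+\rho\xi\zeta$. Here $\xi$ is uniform on $[0,1]$, and $\zeta$ is independent and uniform on the ball of radius $1/2$ about $-e_1$. This law has a density. Set
$$\Pi_\rho=\gamma\sum_{i=1}^dQ_i+m\sum_{i=2}^dP_i^\rho,\qquad s(y)=\frac{y_1}{b_1(y)},\qquad I_0=(-r/4,r/4).$$

For $\ell\in[-1,1]^d$ let $H_\ell=\{y:y_1\ge\sum_i\ell_ib_i(y)\}$. For small $\ell$,
$$P_i^\rho(H_\ell)=0\ \text{ if }\ell_i\ge0,\qquad P_i^\rho(H_\ell)\ge\min\Big(1,\frac{|\ell_i|}{2\rho}\Big)\ \text{ if }\ell_i<0.\tag{C.1}$$
The mass of $H_\ell$ under $B_\lambda+\delta\nu+\gamma\sum_i Q_i$ is Lipschitz in $\ell$. Let $C=C(r,M)\ge1$ be a Lipschitz constant valid for all $\lambda$ and all $\nu$ with density at most $M$. Put $\rho_M=r/(6C)$. For $\rho\le\rho_M$, the law $P_i^\rho$ is supported in $U_i$.

We show that (a)–(c) hold for all sufficiently small $r$. Otherwise there are counterexamples along a sequence $r\to0$. The parameters $M,\rho,\nu,\lambda$ and the fronts may vary along it, and we pass to subsequences freely.

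**Localisation.** Suppose $F,F'$ violate (a) or (b). After exchanging them if necessary, there is a point $x$ such that $(D_F(x),D_{F'}(x)]$ meets $L$. Let $H$ be a minimising halfspace for $F$ at $x$. Then $F'(H)>F(H)$, so $\partial H$ meets some $U_j$. It follows that $D_F(x)=F(H)>\beta$, and hence
$$D_{F'}(x)\ge\alpha.\tag{C.2}$$
We may therefore assume $x\to\bar x$ and $H\to\bar H$, where $\bar x$ is not on the relative boundary of $\Sigma$.

Suppose $\bar x$ is not in the convex hull of the vertices lying on $\partial\bar H$. An arbitrarily small perturbation of $\bar H$ then contains $\bar x$ in its interior, excludes these vertices, and leaves the other vertices on their sides. Compared with $H$, it saves mass at least $c_1\gamma$ from $Q_j$ at an arbitrarily small cost from $B_\lambda$. This contradicts minimality.

So $\bar x$ lies in the relative interior of $\Sigma$, and $\partial\bar H=\partial H_0$. Since $F(H)\le1/2$, we have $\bar H=H_0$. Thus $H=H_\ell$ with $\ell\to0$.

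An arbitrarily small perturbation of $H_0$ contains $\bar x$ and $v_2$ in its interior and excludes all other vertices. Hence
$$D_F(x),\ D_{F'}(x)\ \le\ B_\lambda(H_0)+m+\gamma+o(1).\tag{C.3}$$
For $\lambda=0$ this contradicts (C.2), which proves (b).

**A dichotomy.** Put $\eta=\max_{i\ge2}\max(-\ell_i,0)$. We claim that $\eta=0$ or $\eta>2\rho_M$. Otherwise, replace each negative $\ell_i$ with $i\ge2$ by zero, and adjust $\ell_1$ so that $x$ remains on the boundary. This changes $\ell$ by $O(\eta)$. By (C.1), it saves mass at least $m\eta/(2\rho_M)$, at a cost of $O(C\eta)=O(r\eta/\rho_M)$. Again this contradicts minimality.

**Proof of (a).** Let $I$ be the common front. Suppose first that $\eta>2\rho_M$. Then for some $i\ge2$, $H$ carries all of $P_i^\rho$ for every $\rho\le\rho_M$. Since $F'(H)\ne F(H)$, it also meets some $U_j$ with $j\ne i$. Thus $F(H)\ge B_\lambda(H_0)+m+2c_2\gamma-o(1)$, contradicting (C.3).

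Now suppose $\eta=0$. We have $s(x)\le\max I$. Otherwise the halfspace $H_{(s(x),0,\dots,0)}$ would show that
$$D_{F'}(x)\le B_\lambda(H_0)+\tfrac25\delta+d\gamma+o(1)<\alpha.\tag{C.4}$$
On $U_1$, the halfspace $H$ is given by $s(y)\ge\vartheta(y)$, where
$$s(x)-\vartheta(y)=\sum_{i\ge2}\ell_i\Big(\frac{b_i(x)}{b_1(x)}-\frac{b_i(y)}{b_1(y)}\Big)=(1+o(1))\sum_{i\ge2}\ell_i\frac{b_i(x)}{b_1(x)}\ \ge0\tag{C.5}$$
uniformly in $y$. So $H$ contains $U_1\cap\{s>\max I\}$, and by (C.1) it carries no mass of any $P_i^\rho$.

Since $F'(H)\ne F(H)$, the halfspace $H$ must meet $U_1\cap\{s<\min I\}$. Then $\max I-\vartheta>|I|$ somewhere on $U_1$. By (C.5), $\max I-\vartheta\ge(1-o(1))|I|$ everywhere on $U_1$. Hence $F(H)\ge B_\lambda(H_0)+\frac35\delta-o(1)$. This contradicts (C.3), because $\frac35\delta>m+\gamma$.

**Proof of (c).** Let $\lambda=1$ and $I<I'$. Choose $x$ on the first axis with $\max I<s(x)<\min I'$, so that $x\to0$. Under front $I$, the estimate (C.4) shows that $x$ has depth less than $\alpha$.

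Under front $I'$, let $H\to\bar H$ be minimising halfspaces at $x$. Then $B_1(H)\ge B_1(H_0)-o(1)$, and $\bar H$ is not the halfspace opposite to $H_0$. If $\bar H\neq H_0$, it has a vertex of $\Sigma$ in its interior, which contributes mass at least $m$. If $\bar H=H_0$, the dichotomy applies. Either $H$ carries all of some $P_i^\rho$, or by (C.5) it contains $U_1\cap\{s\ge s(x)\}$, which contributes at least $\frac35\delta>m$.

In every case the depth of $x$ is at least $\alpha+\delta/20-o(1)$. Since $L$ meets $[\alpha,\alpha+\delta/40)$, the two reports differ. ∎
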